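# Trade-off Functions for DP-SGD with Almost Periodic Participation: A Sharp Threshold and an Optimal Sampler

Claude

*Autonomous unpublished manuscript*

## Abstract

Van Dijk and Ertan proved that DP-SGD with $M$ rounds per epoch and $E\sim c^2M$ epochs is asymptotically $G_{c\sqrt s}$-DP, where $s=e^{1/\sigma^2}-1$, provided that every epoch uses a fresh random allocation. We determine how close to periodic participation can be before this guarantee is lost. We consider all samplers in which the gaps between uses of a sample are i.i.d., have mean $M$, and are never shorter than $M-w$. The critical slack is $w^*=s\ln^2E/\pi^2$. Above it, the best achievable trade-off function tends to $G_\mu$ with $\mu=c\sqrt{s/(1-w^*/w)}$, and an explicit heavy-tailed sampler attains this limit. Below it, every such sampler admits an attack whose two error rates tend to zero. In comparison, for $c>0$ two recently proposed minimum-separation samplers already lose all privacy at $w=o(\sqrt M)$.

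## 1 Introduction

The privacy of DP-SGD (Abadi et al., 2016) depends on how well the sampler hides the rounds in which a sample is used. Let $\sigma$ be the noise multiplier and put

$$s=e^{1/\sigma^2}-1 .$$

Van Dijk and Ertan (2026, Theorem 4.2) analyze $E$ epochs of random allocation with $M$ rounds each. When $E/M\to c^2$, they show that the trade-off function is at least $G_{c\sqrt s}-o(1)$. This matches the limit for Poisson subsampling (Bu et al., 2020), and it gives perfect privacy in the limit when $E=o(M)$.

Their theorem redraws the allocation in every epoch, so two consecutive uses of a sample can be anywhere from $1$ to $2M-1$ rounds apart. Federated learning, their main application, often imposes a minimum separation between uses (McKenna and Ganesh, 2026). The largest possible separation comes from reusing one allocation throughout. That choice divides the effective noise multiplier by $\sqrt E$ and destroys the guarantee.

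We ask how much of the separation must be given up to keep the guarantee. In a *renewal sampler*, each sample sets an independent random timer after each use. The timer has mean $M$, and the sampler has *slack* $w$ if the timer is always at least $M-w$. Optimizing over all timer distributions, we find that the best trade-off function satisfies, for $a>0$,

$$
f(a)\longrightarrow
\begin{cases}
G_{c\sqrt{s/(1-1/\lambda)}}(a) & \text{if }\lambda>1,\\[2pt]
0 & \text{if }\lambda<1,
\end{cases}
\qquad \lambda=\lim\frac{w}{w^*},\qquad w^*=\frac{s\ln^2E}{\pi^2}. \tag{1}
$$

We make three contributions.

1. **A construction.** An inverse-square timer satisfies a closed-form guarantee for every $E$ with slack of order $\ln^2M$ (Theorem 3.1).
2. **A matching impossibility result.** No timer distribution does asymptotically better. This gives (1), including its constants (Theorem 4.1).
3. **A separation from existing samplers.** For $c>0$, the minimum-separation samplers of Dong and Ganesh (2026) and McKenna and Ganesh (2026) need slack $\Omega(\sqrt M)$ when used in DP-SGD (Proposition 4.2).

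The proofs are in the appendix, which begins with an outline.

**Related work.** Ertan and van Dijk (2026) proved that the limit for fresh allocation is exact and gave a closed-form $\chi^2$ bound. The two minimum-separation samplers above have been evaluated by Monte Carlo accounting. The closest mathematical precedent is the work of Caravenna, Sun and Zygouras (2017) on directed polymers, where the step distribution is given rather than optimized. Appendix B has the details.

## 2 Background: DP-SGD & $f$-DP

DP-SGD runs for $EM$ rounds. Each round releases the sum of the minibatch gradients, each clipped to norm $C$, plus independent noise $N(0,\sigma^2C^2I)$. Gradients may depend on earlier releases. Neighboring datasets differ by replacing one sample with a null sample whose gradient is zero.

The trade-off function $T(P,Q)(a)$ is the smallest false negative rate of a test of $P$ against $Q$ with false positive rate at most $a$. A mechanism is $f$-DP if this function is at least $f$ for all ordered neighboring pairs (Dong, Roth and Su, 2022). We write $G_\mu(a)=\Phi(\Phi^{-1}(1-a)-\mu)$. From now on, $f$ is the largest trade-off function for which the entire run is $f$-DP.

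**Definition 2.1.** Let $D$ be a positive integer random variable with mean $M$. The *renewal sampler* with gap $D$ gives each sample an independent schedule $\Gamma$. Its first round is $t\ge1$ with probability $\mathbf P[D\ge t]/M$, and the later gaps are independent copies of $D$. For an integer $0\le w<M$, the sampler has *slack* $w$ if $D\ge b:=M-w$ almost surely. The *delay* $W=D-b$ is then nonnegative with mean $w$.

Every sample is in every round with probability $1/M$, as in random allocation. A sampler with slack $w$ also has every larger slack. Poisson subsampling corresponds to a geometric $D$, and slack $0$ is a single random allocation reused in all epochs.

**Adversarial model.** As for random allocation, the worst-case adversary observes one scalar per round. The two hypotheses are

$$P_0:\ X_t=Z_t,\qquad P_1:\ X_t=Z_t+\mathbf 1_\Gamma(t)/\sigma\qquad(1\le t\le EM),$$

where the $Z_t$ are independent standard Gaussians and $\Gamma$ is hidden (Appendix C). We write $f_M=T(P_0,P_1)$ and $L=dP_1/dP_0$.

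## 3 Main Theorem

Let $H_J=\sum_{x=1}^J1/x$. The *inverse-square sampler* with slack $w$ and cutoff $J$ has delay

$$W=\sum_{x=1}^J xN_x,\qquad N_x\sim\mathrm{Poisson}(\theta/x^2)\ \text{independent},\qquad \theta=w/H_J. \tag{2}$$

**Theorem 3.1.** *Let $M\ge10^4$ and $\bar w=s(\ln M+3)^2/\pi^2$, and let $\bar w<w\le\sqrt M$. For every $E\ge1$, DP-SGD with the inverse-square sampler with slack $w$ and cutoff $M$ satisfies, for $a\in[0,1]$,*

$$f(a)\ge1-a-\delta,\qquad \delta=\frac12\sqrt{\exp\!\Big(\frac{sE}{M(1-\bar w/w)}\Big)-1}.$$

### 3.1 Interpretation

**The cost of separation.** For fresh allocation, Ertan and van Dijk (2026) obtain $\delta=\frac12\sqrt{(1+s/M)^E-1}$. Theorem 3.1 keeps all uses of a sample at least $M-w$ rounds apart, essentially at the cost of multiplying $E$ by $1/(1-\bar w/w)$.

**Why inverse squares.** Informally, (2) spends the same share of the mean delay on each dyadic range of jump sizes. After $u$ gaps, a schedule is spread over about $\theta u$ rounds. Two independent schedules that share a round then meet again $u$ gaps later with probability about $1/(\pi^2\theta u)$. Summing over $u$ gives $R\approx\ln^2M/(\pi^2w)$ repeat meetings. Chains of repeat meetings replace $s$ by $s+s^2R+s^3R^2+\dots=s/(1-sR)$.

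## 4 Asymptotic Analysis

The next theorem shows that this geometric series is a real privacy loss, and that no other timer has a smaller one.

**Theorem 4.1.** *Fix $\sigma>0$ and let $M\to\infty$, with*

$$\frac EM\to c^2\in[0,\infty),\qquad \liminf\frac{\ln E}{\ln M}>0,\qquad w=o(M),\qquad \frac{w}{w^*}\to\lambda\in[0,\infty],$$

*where $w^*=s\ln^2E/\pi^2$.*

*(i) Let $\lambda>1$ and $\mu=c\sqrt{s/(1-1/\lambda)}$. Every sequence of renewal samplers with slack $w$ satisfies $f\le G_\mu+o(1)$. Some sequence of inverse-square samplers with slack at most $w$ satisfies $f=G_\mu+o(1)$. Both statements hold uniformly on $[0,1]$.*

*(ii) Let $\lambda<1$, or let $\lambda=1$ and $c>0$. Every sequence of renewal samplers with slack $w$ satisfies $f(a)\to0$ for every $a>0$.*

For $c>0$, a renewal sampler can therefore retain the van Dijk–Ertan guarantee if and only if $w/\ln^2M\to\infty$. For $c=0$ the transition is all or nothing. Slack $1.01w^*$ permits perfect privacy in the limit, and slack $0.99w^*$ permits none.

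**Comparing with existing samplers.** *Min-Sep Poisson* (Dong and Ganesh, 2026) is the renewal sampler with a geometric delay. *Min-Sep RA* (McKenna and Ganesh, 2026) chooses uniformly among all $b$-separated sets of $E$ rounds.

**Proposition 4.2.** *Fix $\sigma$, and let $E/M\to c^2>0$ and $1\le w=o(\sqrt M)$. DP-SGD with either sampler satisfies $f(a)\to0$ for every $a>0$.*

Both samplers were designed for correlated noise, and the proposition concerns only independent noise. In that setting, maximizing the entropy of the schedule is a poor guide. Throughout $\ln^2M\ll w\ll\sqrt M$, the uniform distribution on separated schedules gives no privacy, while (2) matches fresh allocation.

**Scope.** The impossibility statements in Theorem 4.1 use independence of the gaps. We do not claim them for samplers with memory, and we expect such samplers to need less slack (Appendix B).

## 5 Concrete Parameter Settings

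Table 1 applies Theorem 3.1 with $M=1.14\times10^6$, the worked value of van Dijk and Ertan. We take $w=\lceil2\bar w\rceil$, so that $\delta\le0.01$ whenever $2sE/M\le\ln1.0004$.

*Table 1: Slack and number of epochs that guarantee $\delta\le0.01$.*

| $\sigma$ | $\bar w$ | $w$ | $E$ |
|---|---|---|---|
| 0.75 | 143.1 | 287 | 46 |
| 1.00 | 50.0 | 100 | 132 |
| 1.50 | 16.3 | 33 | 407 |
| 2.00 | 8.3 | 17 | 802 |

At $\sigma=1$, every gap exceeds $99.99\%$ of an epoch. With slack $0$, the same run is not private. The adversary sums each residue class modulo $M$, divides by $\sqrt{132}$ and compares the maximum with $7.5$. Both error rates are then below $10^{-4}$.

The table does not show an advantage over geometric delays at these values of $E$. That comparison is asymptotic.

## 6 Conclusion

The Gaussian limit for fresh random allocation survives when no gap is more than polylogarithmically shorter than an epoch. Among renewal samplers, (1) gives both the exact cost of the separation and the point at which privacy disappears. We have not determined the behavior inside the critical window $w\sim w^*$ when $E=o(M)$, or the best timer for correlated noise.

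**AI use statement.** This paper was written by an AI system. Its proofs and hand-computed numbers have not been checked independently.

## References

- M. Abadi et al. (2016). Deep learning with differential privacy. *CCS*.
- E. Arias-Castro, E. Candès, H. Helgason, O. Zeitouni (2008). Searching for a trail of evidence in a maze. *Ann. Statist.* 36.
- I. Benjamini, R. Pemantle, Y. Peres (1998). Unpredictable paths and percolation. *Ann. Probab.* 26.
- Q. Berger, H. Lacoin (2017). The high-temperature behavior for the directed polymer in dimension 1+2. *Ann. Inst. H. Poincaré Probab. Statist.* 53.
- Z. Bu, J. Dong, Q. Long, W. Su (2020). Deep learning with Gaussian differential privacy. *Harvard Data Sci. Rev.* 2.
- F. Caravenna, R. Sun, N. Zygouras (2017). Universality in marginally relevant disordered systems. *Ann. Appl. Probab.* 27.
- S. Chatterjee, O. Zeitouni (2018). Thresholds for detecting an anomalous path from noisy environments. *Ann. Appl. Probab.* 28.
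- C. Choquette-Choo, A. Ganesh, T. Steinke, A. Thakurta (2024). Privacy amplification for matrix mechanisms. *ICLR*.
- M. van Dijk, M. B. Ertan (2026). Trade-off functions for DP-SGD with subsampling based on random allocation: tight upper and lower bounds. arXiv:2605.06259.
- A. Dong, A. Ganesh (2026). Privacy amplification for BandMF via $b$-min-sep subsampling. arXiv:2602.09338.
- J. Dong, A. Roth, W. Su (2022). Gaussian differential privacy. *J. R. Stat. Soc. B* 84.
- M. B. Ertan, M. van Dijk (2026). Closed-form noise calibration against membership inference for random-allocation DP-SGD. arXiv:2610.09651.
- O. Häggström, E. Mossel (1998). Nearest-neighbor walks with low predictability profile and percolation in $2+\varepsilon$ dimensions. *Ann. Probab.* 26.
- P. Hall, C. Heyde (1980). *Martingale Limit Theory and Its Application*. Academic Press.
- G. Lorden (1970). On excess over the boundary. *Ann. Math. Statist.* 41.
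- R. McKenna, A. Ganesh (2026). Better batches, better privacy: random allocation for DP-BandMF. arXiv:2610.12712.

---

# Supplementary Materials

## A Appendix Outline

Appendix B discusses earlier work, and Appendix C reduces DP-SGD to the pair $(P_0,P_1)$. Appendix D bounds the second moment of $L$ and proves Theorem 3.1. Appendix E builds a test against an arbitrary gap distribution. Appendix F combines these two parts to prove Theorem 4.1. Appendix G proves Proposition 4.2.

## B Related Work

**Directed polymers.** The likelihood ratio $L$ is a polymer partition function. Caravenna, Sun and Zygouras (2017) study fixed walks whose overlap diverges slowly, including walks with Cauchy tails, under vanishing disorder. They find a transition where the product of disorder variance and overlap equals one. The factor $1/(1-sR)$ is the analogue of theirs. Our setting has fixed disorder and an arbitrary gap distribution that varies with $M$, so no local limit theorem is available. Proposition E.1 replaces it and identifies the extremal overlap.

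**Path detection.** Arias-Castro et al. (2008) use the overlap of two independent paths to show that a hidden path is undetectable. Chatterjee and Zeitouni (2018) detect paths with an unknown start by polynomial statistics. The chain statistic in Appendix E follows the idea of the multilinear statistics of Berger and Lacoin (2017).

**Unpredictable paths.** Benjamini, Pemantle and Peres (1998) showed that memory makes bounded-step paths much less predictable than random walks. Dividing a budget among scales, as in (2), is in the spirit of Häggström and Mossel (1998).

## C Adversarial Model: Full Details

The following reduction is standard for independent schedules (Choquette-Choo et al., 2024).

**Proposition C.1.** *The function $f$ is the largest trade-off function below both $f_M$ and $f_M^{-1}$.*

*Proof.* Rescale so that $C=1$. Given $X_1,X_2,\dots$, simulate a run as follows. Draw the schedules of the other samples. In round $t$, let $v$ be the clipped gradient of the differing sample at the current history. Release the sum of the other participating gradients plus $\sigma X_tv+N(0,\sigma^2(I-vv^\top))$.

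This maps $P_0$ and $P_1$ to the output distributions on the two datasets. Those distributions are therefore at least as hard to distinguish as $P_0$ and $P_1$, in either order. Equality holds when all other gradients vanish and $v$ is a fixed unit vector. ∎

We extend $\Gamma$ to a stationary renewal process on $\mathbb Z$. Given $t\in\Gamma$, its parts before and after $t$ are independent. Let $\Sigma_u$ be a sum of $u$ independent delays, and put $g(t)=\sum_{u\ge1}\mathbf P[ub+\Sigma_u=t]$. For $t_1<\dots<t_j$,

$$\mathbf P[t_1,\dots,t_j\in\Gamma]=\frac1M\prod_{i<j}g(t_{i+1}-t_i). \tag{3}$$

## D Second Moment and Proof of Theorem 3.1

Call $R\ge0$ an *overlap bound* if $\sum_{t=1}^yg(t)^2\le R+y/M^2$ for all $y\le EM$.

**Proposition D.1.** *If $R$ is an overlap bound and $sR<1$, then*

$$\mathbf E_0[L^2]\le\exp\Big(\frac{sE}{M(1-sR)}\Big).$$

*Proof.* Let $N$ be the number of rounds in $[1,EM]$ shared by two independent schedules. Gaussian integration gives $\mathbf E_0[L^2]=\mathbf E[(1+s)^N]$. Expand this over sets of shared rounds and apply (3). With $\nu=\sum_{t\ge1}g(t)^2\delta_t$, we obtain

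$$\mathbf E_0[L^2]=1+\frac s{M^2}\sum_{y=0}^{EM-1}\sum_{j\ge0}s^j\nu^{*j}[0,y].$$

Let $\bar\nu=R\delta_0+M^{-2}dy$ on $[0,\infty)$. Then $\nu[0,y]\le\bar\nu[0,y]$ for $y\le EM$, and convolution preserves this order. By the binomial theorem,

$$\sum_js^j\bar\nu^{*j}[0,y]=\sum_{i\le j}\binom ji(sR)^{j-i}\frac{(sy/M^2)^i}{i!}=\frac1{1-sR}\exp\Big(\frac{sy}{M^2(1-sR)}\Big).$$

This is increasing in $y$. Bounding the sum over $y$ by the integral over $[0,EM]$ gives the claim. ∎

For the sampler (2), write $\mathbf E[e^{i\omega D}]=e^{-z(\omega)}$ with $z=r-i\Theta$, where

$$r(\omega)=\theta\sum_{x\le J}\frac{1-\cos\omega x}{x^2},\qquad \Theta(\omega)=b\omega+\theta\sum_{x\le J}\frac{\sin\omega x}{x^2}.$$

On $[0,\pi]$ we have $\sum_{x\ge1}(1-\cos\omega x)/x^2=\pi\omega/2-\omega^2/4$. Hence, on this interval,

$$r(\omega)\ge\theta\Big(\frac{\pi\omega}2-\frac{\omega^2}4-\frac2J\Big),\qquad M-2w\le\Theta'(\omega)\le M. \tag{4}$$

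**Proposition D.2.** *If $J=M\ge10^4$ and $1\le w\le\sqrt M$, then $(\ln M+3)^2/(\pi^2w)$ is an overlap bound for every $E$.*

*Proof.* Put $h(t)=g(t)-1/M$ for $t\ge1$. Lorden's (1970) inequality states that the expected number of renewals in $(0,y]$ is at most $y/M+\operatorname{Var}(D)/M^2$. Here $\operatorname{Var}(D)=\theta M$, so

$$\sum_{t\le y}g(t)^2\le\frac y{M^2}+\frac{2\theta}{M^2}+\sum_{t\ge1}h(t)^2. \tag{5}$$

The generating function of $D$ is entire. In the closed unit disc it equals $1$ only at $1$, where its derivative is $M$. The generating function of $h$ is therefore analytic on a neighborhood of that disc. Parseval's identity gives

$$\sum_th(t)^2=\frac1\pi\int_0^\pi|\hat h|^2\,d\omega,\qquad \hat h(\omega)=\frac1{e^{z}-1}-\frac1{M(e^{-i\omega}-1)}.$$

Let $\omega_0$ solve $\Theta(\omega_0)=\pi$. By (4), $\pi/M\le\omega_0\le\pi/(M-2w)$.

*Low frequencies.* Let $F(z)=1/(e^z-1)-1/z$ on the half-strip $\operatorname{Re}z\ge0$, $|\operatorname{Im}z|\le\pi$. It vanishes at infinity and has modulus at most $1/2+1/\pi$ on the boundary, so $|F|\le1$ throughout. Also $|z+iM\omega|\le\theta M\omega^2/2$ and $|z|\ge(M-2w)\omega$. For $0<\omega\le\omega_0$, it follows that

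$$|\hat h|=\Big|F(z)-\frac{F(-i\omega)}M+\frac{z+iM\omega}{iM\omega z}\Big|\le2.$$

This range contributes at most $4/(M-2w)$.

*High frequencies.* Split $[\omega_0,\pi]$ into the pieces on which $n\pi\le\Theta\le(n+2)\pi$, for odd $n<M$. On such a piece $\omega\ge n\pi/M$, so (4) gives

$$r\ge r_n:=\frac{\theta\pi^2}{2M}\Big(y_n-\frac4{\pi^2}\Big),\qquad y_n=n\Big(1-\frac n{2M}\Big).$$

The quantity $|e^z-1|=|e^r-e^{i\Theta}|$ increases with $r>0$. For fixed $r$,

$$\int_0^{2\pi}\frac{d\Theta}{|e^r-e^{i\Theta}|^2}=\frac{2\pi}{e^{2r}-1}\le\frac\pi r.$$

Changing variables from $\omega$ to $\Theta$ on each piece yields

$$\frac1\pi\int_{\omega_0}^\pi\frac{d\omega}{|e^z-1|^2}\le\frac{H_M}{\pi^2w(1-2w/M)}\sum_n\frac2{y_n-4/\pi^2}.$$

Since $1/y_n=1/n+1/(2M-n)$, we have $\sum_n2/y_n\le\ln M+2$. Subtracting $4/\pi^2$ in the denominators adds at most $1.37$ for $n=1$. Using $y_n\ge n/2$, it adds at most $1.04$ for all $n\ge3$ together. As $H_M\le\ln M+0.58$, the product of $H_M$ and the sum is at most $(\ln M+2.5)^2$.

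The second term of $\hat h$ satisfies

$$\frac1\pi\int_{\pi/M}^\pi\frac{d\omega}{4M^2\sin^2(\omega/2)}\le\frac1{\pi^2M}.$$

By (5) and the triangle inequality in $L^2$, there is an overlap bound $R$ with

$$\pi^2wR\le\Big(\frac{\ln M+2.5}{\sqrt{1-2w/M}}+\sqrt{\frac wM}\Big)^2+\frac{4\pi^2w}{M-2w}+\frac{2\pi^2\theta w}{M^2}.$$

Since $w/M\le M^{-1/2}\le0.01$, the right side is at most $(\ln M+2.72)^2+0.41\le(\ln M+3)^2$. ∎

Shorter runs call for a smaller cutoff.

**Proposition D.3.** *Let $J=E\to\infty$ with $E\le M/\ln^4M$, and let $w/\ln E\to\infty$ with $w\le\ln^3E$. Then there is an overlap bound $R=(\ln E+O(1))^2/(\pi^2w)+o(1)$.*

*Proof.* The sum $\sum_{t\le EM}g(t)^2$ is the expected number of rounds in $[1,EM]$ shared by two independent renewal processes started at $0$. Each process has at most $2E$ points in this interval.

A meeting of points with different indices requires $\Sigma_{2E}\ge b$ for one of the processes. Since $\mathbf E[e^{W/E}]\le e^{2w/E}$, such meetings contribute at most $4Ee^{4w-b/E}=o(1)$.

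By Parseval's identity, meetings with equal indices contribute at most

$$\frac1\pi\int_0^\pi\sum_{u=1}^{2E}e^{-2ur}\,d\omega\le\frac1\pi\int_0^\pi\min\Big\{2E,\frac1{2r}\Big\}\,d\omega.$$

On $[0,\pi/E]$ we have $r\ge2\theta E\omega^2/\pi^2$, so this range contributes at most $\sqrt{2/\theta}=o(1)$. On $[\pi/E,\pi]$, (4) gives

$$\frac\theta{2r}\le\frac1{\pi\omega}+O\Big(1+\frac1{E\omega^2}\Big).$$

This range contributes at most $(\ln E+O(1))/(\pi^2\theta)$. Substituting $\theta=w/H_E$ completes the proof. ∎

*Proof of Theorem 3.1.* The total variation distance between $P_0$ and $P_1$ is at most $\frac12\sqrt{\mathbf E_0[L^2]-1}$. By Propositions D.1 and D.2, this is at most $\delta$. Both $f_M$ and $f_M^{-1}$ are thus at least $\max\{1-a-\delta,0\}$, and Proposition C.1 applies. ∎

## E A Test Against Every Gap Distribution

In this appendix the gap distribution is arbitrary with slack $w$. We fix $R\in(0,\infty)$ and assume that $U\to\infty$ is an integer with

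$$\frac{\ln^2U}{\pi^2w}\to R,\qquad Uw=o(M). \tag{6}$$

Implied constants depend only on $\sigma$ and $R$ unless stated otherwise.

### E.1 The Filter

**Proposition E.1.** *For large $M$ there is a real function $q$, supported on the integers in $[b,(U+1)b)$, such that*

$$\sum_tq(t)g(t)=R,\qquad A:=\sum_tq(t)^2\le R+o(1),\qquad |q(t)|\le\frac2u\ \text{ for } ub\le t<(u+1)b.$$

*Proof.* Let $\phi(\omega)=\mathbf E[e^{i\omega W}]$. Put $\zeta=\phi/|\phi|$, with $\zeta=1$ where $\phi=0$, and let $\kappa=\pi w/(2\ln U)$. By (6), $\kappa\to\infty$. For $1\le u\le U$, define

$$q_u(x)=\frac1{2\pi}\int_{-\pi}^\pi e^{-i\omega x}\,\zeta(\omega)^u\,e^{-\kappa u|\omega|}\,d\omega .$$

This kernel takes its phase from the actual delay and its modulus from a Cauchy distribution. It is real, and

$$|q_u|\le\frac1{\pi\kappa u}\le\frac1u,\qquad \sum_xq_u(x)^2\le\frac1{2\pi\kappa u}.$$

Set $\tilde q(ub+x)=q_u(x)$ for $1\le u\le U$ and $0\le x<b$, and $\tilde q=0$ elsewhere. Then $\sum\tilde q^2\le H_U/(2\pi\kappa)=R+o(1)$.

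Next, $\sum\tilde qg=\sum_{u\le U}\mathbf E[\tilde q(ub+\Sigma_u)]$. The values $\tilde q(ub+\Sigma_u)$ and $q_u(\Sigma_u)$ have modulus at most $1/u$. They agree unless $\Sigma_u\ge b$, which has probability at most $uw/b$. Up to an error $2Uw/b=o(1)$, the sum $\sum\tilde qg$ therefore equals

$$\sum_{u=1}^U\mathbf E[q_u(\Sigma_u)]=\frac1\pi\int_0^\pi\sum_{u=1}^U\rho(\omega)^u\,d\omega,\qquad \rho=|\phi|e^{-\kappa\omega}.$$

Put $\psi=1-\operatorname{Re}\phi+\kappa\omega$ and $K=[1/U,1/w^2]$. On $K$ we have $1-\rho\le\psi\le(w+\kappa)\omega=o(1)$ and $\rho^U\le e^{-\kappa}=o(1)$. Hence $\sum_u\rho^u\ge(1-o(1))/\psi$ uniformly on $K$.

Since $W\ge0$ and $\int_0^\infty(1-\cos\omega x)\omega^{-2}d\omega=\pi x/2$ for $x\ge0$,

$$\int_K\frac{\psi}{\omega^2}\,d\omega\le\frac{\pi w}2+\kappa\ln U=\pi w.$$

The Cauchy–Schwarz inequality now gives

$$\frac1\pi\int_K\frac{d\omega}\psi\ge\frac{\big(\int_Kd\omega/\omega\big)^2}{\pi^2w}=\frac{(\ln U-2\ln w)^2}{\pi^2w}=R-o(1).$$

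So $\sum\tilde qg\ge R-o(1)$. Multiplying $\tilde q$ by $R/\sum\tilde qg\le1+o(1)$ yields $q$. ∎

### E.2 False Positive Rate

Extend the noise $Z_t$ to all $t\in\mathbb Z$. The variables $\xi_t=e^{Z_t/\sigma-1/(2\sigma^2)}-1$ are independent, with mean $0$ and variance $s$. For a depth $k\ge1$ and a finite set $\Omega$ of rounds, define

$$\Psi^0_t=1,\qquad \Psi^j_t=1+\sum_{t'<t}q(t-t')\,\xi_{t'}\Psi^{j-1}_{t'},\qquad S_\Omega=\sum_{t\in\Omega}\xi_t\Psi^k_t .$$

The variable $\Psi_t^k$ uses only the rounds in $[t-\ell,t)$, where $\ell=k(U+1)M$. The adversary can thus evaluate the statistic on its observations whenever $\Omega\subseteq(\ell,EM]$. Put

$$v_k=\sum_{j=0}^k(sA)^j,\qquad m_k=\sum_{j=0}^k(sR)^j.$$

**Proposition E.2.** *The statistic $S_\Omega$ has mean $0$ and variance $|\Omega|sv_k$. If $k$ is fixed and $\Omega$ is an interval with $\ell=o(|\Omega|)$, then $S_\Omega/\sqrt{|\Omega|sv_k}\Rightarrow N(0,1)$.*

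*Proof.* For each $j$, the variables $\xi_t\Psi^j_t$ are martingale differences. Hence $\mathbf E[(\Psi_t^j)^2]=1+sA\,\mathbf E[(\Psi_t^{j-1})^2]=v_j$, which gives the mean and variance.

The Burkholder and Minkowski inequalities give $\|\Psi^j_t\|_4\le1+O(\sqrt A)\|\Psi_t^{j-1}\|_4$. Fourth moments are therefore bounded for fixed $k$, and Lyapunov's condition holds. The variables $\Psi^k_t$ are $\ell$-dependent, so $|\Omega|^{-1}\sum_{t\in\Omega}(\Psi^k_t)^2$ has variance $O_k(\ell/|\Omega|)=o(1)$. The normalized conditional variance thus tends to $1$ in probability. These are the two hypotheses of the martingale central limit theorem (Hall and Heyde, 1980, Chapter 3). ∎

### E.3 False Negative Rate

A prime marks a quantity computed from $Z_t+\mathbf 1_\Gamma(t)/\sigma$ in place of $Z_t$. This couples the two hypotheses, with

$$\xi'_t=\xi_t+s(1+\xi_t)\mathbf 1_\Gamma(t). \tag{7}$$

**Proposition E.3.** *Let $I$ be an interval of $nM$ rounds, with $1\le n=O(M)$. Let $\Omega$ be a function of $\Gamma$ satisfying $\Gamma\cap I\subseteq\Omega\subseteq I$. There is $\Lambda=O(\ln U)$ such that, uniformly in $k\ge1$,*

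$$\mathbf E\,\big|S'_\Omega-S_\Omega-ns\,m_k\big|=O\big(\Lambda^k\sqrt{nkU}\big).$$

*Proof.* The points of $\Gamma$ are at least $b$ apart. For each $t$, the sum $\sum_{t'\in\Gamma}|q(t-t')|$ therefore has at most $U$ nonzero terms and is at most $2H_U$. Let $\Lambda$ be a sufficiently large constant multiple of $\ln U$.

*Step 1: size of $\Psi'$.* By (7),

$$\Psi'^j_t=1+\sum_{t'}q(t-t')\big(1+s\mathbf 1_\Gamma(t')\big)\xi_{t'}\Psi'^{j-1}_{t'}+s\sum_{t'\in\Gamma}q(t-t')\Psi'^{j-1}_{t'}.$$

Given $\Gamma$, the first sum has orthogonal terms. Apply the triangle inequality to the second sum. Since $1+(1+s)\sqrt{sA}+2sH_U\le\Lambda$, induction gives

$$\mathbf E[(\Psi'^j_t)^2\mid\Gamma]\le\Lambda^{2j}. \tag{8}$$

*Step 2: size of $\Delta^j_t=\Psi'^j_t-\Psi^j_t$.* Again by (7),

$$\Delta_t^j=\sum_{t'}q(t-t')\xi_{t'}\Delta^{j-1}_{t'}+s\sum_{t'\in\Gamma}q(t-t')(1+\xi_{t'})\Psi'^{j-1}_{t'}.$$

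By stationarity, $d_j=\|\Delta_t^j\|_2$ does not depend on $t$. The first sum has norm $\sqrt{sA}\,d_{j-1}$. For the second, use Cauchy–Schwarz on its at most $U$ nonzero terms, then (8) and $\mathbf P[t'\in\Gamma]=1/M$. Its second moment is at most $s^2(1+s)A\Lambda^{2j-2}U/M$. Since $d_0=0$, induction gives

$$d_j\le\Lambda^j\sqrt{U/M}. \tag{9}$$

*Step 3: decomposition.* We have

$$S'_\Omega-S_\Omega=\sum_{t\in\Omega}\xi_t\Delta^k_t+s\sum_{t\in\Gamma\cap I}\xi_t\Psi'^k_t+s\sum_{t\in\Gamma\cap I}\Psi'^k_t. \tag{10}$$

Given $\Gamma$, each of the first two sums has orthogonal terms. By (9) and (8), their second moments are at most $snU\Lambda^{2k}$ and $s^3n\Lambda^{2k}$.

*Step 4: the last sum.* The recursion in Step 1, the renewal property and $\sum qg=R$ give

$$\mathbf E[\Psi'^j_t\mid t\in\Gamma]=1+sR\;\mathbf E[\Psi'^{j-1}_t\mid t\in\Gamma]=m_j.$$

In particular, $m_k\le\Lambda^k$ by (8). Put $Y_t=\mathbf 1_\Gamma(t)(\Psi'^k_t-m_k)$.

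Suppose $t'>t+\ell$. Then $Y_{t'}$ depends only on rounds after $t$. Given $t\in\Gamma$, the variable $Y_t$ is centered and independent of those rounds, so $\mathbf E[Y_tY_{t'}]=0$. Moreover, each point of $\Gamma$ has $O(kU)$ points of $\Gamma$ within distance $\ell$. Together with (8), this gives

$$\mathbf E\Big[\Big(\sum_{t\in I}Y_t\Big)^2\Big]=O(nkU\Lambda^{2k}).$$

Finally, $|\Gamma\cap I|$ has mean $n$ and never exceeds $nM/b+1$. Hence

$$\mathbf E\big||\Gamma\cap I|-n\big|\le2(nw/b+1), \tag{11}$$

which is $O(w)=o(\sqrt U)$. The last term of (10) equals $sm_k|\Gamma\cap I|+s\sum_{t\in I}Y_t$, and the claim follows. ∎

## F Proof of Theorem 4.1

When $0<\lambda<\infty$, we fix $\eta\in(0,1)$ and take $U=\lfloor E^{1-\eta}\rfloor$. Then (6) holds with

$$sR=(1-\eta)^2/\lambda .$$

### F.1 Upper Bound on the Trade-Off Function

**Proposition F.1.** *Let $c>0$ and $\lambda\ge1$, with $\mu=\infty$ if $\lambda=1$. For every $\mu'<\mu$ and every sequence of renewal samplers with slack $w$, there are statistics $\hat S$ and numbers $\mu_M$ with $\liminf\mu_M\ge\mu'$ such that*

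$$\hat S\Rightarrow N(0,1)\ \text{ under }P_0,\qquad \hat S-\mu_M\Rightarrow N(0,1)\ \text{ under }P_1.$$

*Proof.* First let $\lambda<\infty$. Choose $\eta$ small and a fixed $k$ large enough that $c\sqrt{sm_k}\ge\mu'$. Take $\Omega=I=(\ell,EM]$, so that $n=E-k(U+1)\sim E$. Let $\hat S$ be the statistic of Appendix E.2 divided by $\sqrt{nMsv_k}$.

Proposition E.2 gives the limit under $P_0$. By Proposition E.3, the coupled value under $P_1$ is shifted by

$$\mu_M=m_k\sqrt{\frac{ns}{Mv_k}},$$

up to an $L^1$ error $O(\Lambda^k\sqrt{kU/M})=o(1)$. Since $v_k\le m_k+o(1)$, we have $\liminf\mu_M\ge c\sqrt{sm_k}$.

For $\lambda=\infty$, use the normalized sum $\sum_{t\le EM}\xi_t/\sqrt{sEM}$ and the ordinary central limit theorem. Inequality (11) holds for any slack. As $w=o(M)$, it shows that the sample is used $(1+o(1))E$ times in probability. By (7), the shift tends to $c\sqrt s=\mu$ in probability. ∎

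Thresholding $\hat S$ gives $\limsup f_M(a)\le G_{\mu'}(a)$ for $0<a<1$. Let $\mu'\uparrow\mu$ and recall that $f\le f_M$. This proves the case $\lambda=1$ of (ii) and the upper bound in (i) for $c>0$. The latter is uniform because $f$ is monotone and $G_\mu$ is continuous. For $c=0$, the upper bound is just $f(a)\le1-a$.

### F.2 Matching Lower Bound

Let $\lambda>1$. Replacing $w$ by $\min\{w,\lfloor\ln^3E\rfloor\}$ does not change $\lambda$. Use the inverse-square sampler with $J=E$ if $E\le M/\ln^4M$, and with $J=M$ otherwise. In the second case $\ln M\sim\ln E$. Propositions D.2 and D.3 provide overlap bounds with $sR\le1/\lambda+o(1)$. By Proposition D.1,

$$\limsup\mathbf E_0[L^2]\le e^{\mu^2}. \tag{12}$$

If $c=0$, the total variation distance tends to $0$ and we are done.

If $c>0$, take $\hat S$ from Proposition F.1. For $B>0$, the function $F_B(x)=\min\{e^{\mu x-\mu^2/2},B\}$ is bounded, continuous and nondecreasing. With $Z\sim N(0,1)$, (12) gives

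$$\limsup\mathbf E_0\big[(L-F_B(\hat S))^2\big]\le e^{\mu^2}-2\mathbf E[F_B(Z+\mu')]+\mathbf E[F_B(Z)^2].$$

The right side tends to $0$ as $\mu'\uparrow\mu$ and $B\to\infty$. Hence $L\Rightarrow e^{\mu Z-\mu^2/2}$ under $P_0$.

All these variables are nonnegative with mean $1$, so their quantile functions converge in $L^1$. By the Neyman–Pearson lemma, $f_M(a)$ is the integral over $[0,1-a]$ of the quantile function of $L$ under $P_0$. Thus $f_M\to G_\mu$ uniformly. Since $G_\mu$ is continuous, strictly decreasing and symmetric, $f_M^{-1}\to G_\mu$ uniformly as well. Proposition C.1 completes the proof of (i).

### F.3 Below the Threshold

Let $\lambda<1$. Enlarging the slack if necessary, we may assume $\lambda>0$. Choose $\eta$ so that $sR>1$, and put

$$k=\lceil\sqrt{\ln M}\rceil,\qquad p=\lceil\ln^2M\rceil,\qquad n=\lfloor E^{1-\eta/2}\rfloor,\qquad B=p^2nw.$$

For large $M$ we have $\ell\le nM$ and $2pn\le E$. For $1\le i\le p$ and $0\le x<b$, define

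$$I_i=\big((2i-1)nM,\ 2inM\big],\qquad \Omega_{x,i}=\{t\in I_i:(t-x)\bmod b\le B\}.$$

Call $(x,i)$ *positive* if the statistic on $\Omega_{x,i}$ is at least $nsm_k/2$. The test rejects if, for some $x$, at least half of the $p$ pairs $(x,i)$ are positive.

*False positive rate.* We have $|\Omega_{x,i}|\le3nB$. Proposition E.2 and Chebyshev's inequality give

$$\mathbf P\big[|S_{\Omega_{x,i}}|\ge nsm_k/4\big]\le\epsilon:=\frac{48p^2wv_k}{sm_k^2}.$$

Here $m_k\ge(sR)^k$ and $v_k\le(k+1)(sR+o(1))^k$. So $v_k/m_k^2$ decays exponentially in $\sqrt{\ln M}$, while $p^2w$ is polylogarithmic. Hence $\epsilon\to0$.

Different values of $i$ use disjoint sets of rounds. The false positive rate is therefore at most $M2^p\epsilon^{p/2}\to0$.

*False negative rate.* The schedule has at most $3pn$ points in $[1,2pnM]$. By Markov's inequality, its first $3pn$ delays sum to at most $B$ with probability at least $1-3/p$. Let $x$ be the residue modulo $b$ of its first positive point. On this event, $\Gamma\cap I_i\subseteq\Omega_{x,i}$ for every $i$.

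Apply Proposition E.3 with $\Omega=\Omega_{x,i}$ on this event and $\Omega=I_i$ otherwise. The residue $x$ is independent of the noise. The probability that the event holds and $(x,i)$ is not positive is thus at most

$$\epsilon+O\big(\Lambda^k\sqrt{kU/n}\big).$$

This tends to $0$, because $\Lambda^k=M^{o(1)}$ and $U/n\sim E^{-\eta/2}$ is polynomially small in $M$. By Markov's inequality, at least half of the pairs $(x,i)$ are positive with probability $1-o(1)$.

Both error rates tend to zero, which proves (ii). ∎

## G Why the Existing Samplers Need More Slack

*Proof of Proposition 4.2.* Let $\tau_1<\tau_2<\dots$ be the rounds of the schedule. We first check that both samplers have the following properties:

- $\tau_1\le2M$ with probability $1-o(1)$.
- For some $M'\sim M$, the difference $\tau_i-\tau_1$ has mean $(i-1)M'$ and variance $O(Mw^2)=o(M^2)$, uniformly in $i\le E/2$.

For Min-Sep Poisson, $\mathbf P[\tau_1>2M]\le w/M$, and the gaps are independent with mean $M$ and variance $w(w+1)$.

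For Min-Sep RA, the numbers $\tau_i-(i-1)(b-1)$ are the order statistics of a uniform $E$-subset of $\{1,\dots,N'\}$, where $N'=E(w+1)+b-1$ (McKenna and Ganesh, 2026, Proposition 2). The $i$-th order statistic has mean $i(N'+1)/(E+1)$ and variance at most $N'^2/E$. Both properties follow.

Choose $\epsilon\to0$ such that $\epsilon M\to\infty$ and all these variances are at most $\epsilon^4M^2$. For each multiple $x$ of $\epsilon M$ in $[0,2M]$, let $\Omega_x$ consist of the rounds within $2\epsilon M$ of $x+(i-1)M'$ for some $i\le E/2$. Then $|\Omega_x|\le3\epsilon ME$.

Take the largest such $x$ not exceeding $\tau_1$. By the Chebyshev and Markov inequalities, $\Omega_x$ contains at least $E/4$ points of the schedule with probability $1-o(1)$. The statistic $|\Omega_x|^{-1/2}\sum_{t\in\Omega_x}X_t$, which is standard Gaussian under $P_0$, is then shifted by at least a constant times $\epsilon^{-1/2}$.

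There are $O(1/\epsilon)$ values of $x$. The test that rejects when one of these statistics exceeds $\epsilon^{-1/4}$ therefore has both error rates tending to zero. ∎
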